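\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\GL}[2]{\operatorname{GL}({#1},{#2})}

\begin{document}

\title[Matrix reduction over finite fields]{A short proof of the lower bound for matrix reduction over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a prime power $q$. Christofides proved that, as $n \to \infty$, almost all invertible $n \times n$ matrices over the field of $q$ elements require at least $(1-o(1))\tfrac{n^2}{\log_q{n}}$ row operations to be reduced to the identity. This matches an algorithm of Andr\'en, Hellstr\"om and Markstr\"om. His proof brings products of elementary matrices into a canonical form and then counts these forms.

We give a proof which needs no canonical form. A short induction shows that, for all $n$, $q$ and $k$, at most $2^n(8qn)^k$ matrices can be reduced to the identity by $k$ or fewer row operations. This implies the explicit bound of Christofides, with slightly better lower order terms.
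\end{abstract}

\maketitle

\section{Introduction}

Let $A$ belong to $\GL{n}{q}$, the group of invertible $n \times n$ matrices over the field $\mathbb{F}_q$. We are interested in the number of row operations that it takes to turn $A$ into the identity matrix. Gauss-Jordan elimination never uses more than $n^2$ of them. For fixed $q$ and large $n$ one can do better: the `striped elimination algorithm' of Andr\'en, Hellstr\"om and Markstr\"om~\cite{AHM} uses at most $(1+o(1))\frac{n^2}{\log_q{n}}$.

It is also shown in~\cite{AHM} that almost all matrices require asymptotically at least half this number. (For $q=2$, see also Patel, Markov and Hayes~\cite{PMH}.) Simply counting sequences of operations cannot close the gap, because there are of the order of $n^2$ choices for each operation, whereas a matching bound allows only about $n$. The gap was closed by Christofides~\cite{Chr}, who obtained the following explicit result.

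\begin{theorem}[Christofides]\label{main}
For every positive integer $n$, prime power $q$ and $\alpha \in (0,1)$, the proportion of matrices in $\GL{n}{q}$ which can be reduced to the identity by at most
\[ K = \frac{n^2 - 2n\log_q{n} - n - n\log_q{2} - \frac{1}{q-1}\log_q{e} - \log_q{\tfrac{1}{\alpha}}}{\log_q{n} + \log_q(8qe)}\]
row operations does not exceed $\alpha$.
\end{theorem}

For fixed $q$ and $\alpha = 1/n$ we have $K = (1-o(1))\frac{n^2}{\log_q{n}}$, so the algorithm of~\cite{AHM} is asymptotically optimal.

The proof in~\cite{Chr} first separates the three types of row operation. It then sorts the row additions into blocks of commuting operations, in the manner of the Cartier-Foata normal form~\cite{CF}, and counts the resulting products using estimates for factorials and the rearrangement inequality. The purpose of this note is to replace all of these steps by one induction, which gives a little more.

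\begin{theorem}\label{count}
For every positive integer $n$, prime power $q$ and integer $k \geqslant 0$, at most $2^n(8qn)^k$ matrices in $\GL{n}{q}$ can be reduced to the identity by at most $k$ row operations.
\end{theorem}

As in~\cite{Chr}, the saving comes from the fact that operations on disjoint sets of rows commute. The general principle is older. Sleator, Tarjan and Thurston~\cite{STT} used it to find short encodings of sequences of local changes to a graph. Following them, Rafi and Tao~\cite{RT} bounded the growth rate of any finitely generated group in terms of the largest number of generators failing to commute with a given one, and their encoding would also give the leading term of Theorem~\ref{main}. These arguments too put a whole sequence of operations into a canonical order, which is then encoded and decoded. We will only ever exchange the first two operations of a sequence, and we will count matrices rather than sequences. Our way of keeping track of a set of rows, which loses or gains one element at a time, is in the spirit of Dobrushin's induction for polymer models~\cite{Dob} and of Moser's entropy compression argument~\cite{Moser}. No result from these papers is needed.

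In Section~2 we fix our notation and make one observation about shortest reductions. Section~3 contains the induction, followed by the calculation which leads to Theorem~\ref{main}.

\section{Useful row operations}

There are three types of row operation. Here $i \neq j$ are in $[n] = \{1,\ldots,n\}$ and $\lambda$ is a non-zero element of $\mathbb{F}_q$.
\begin{enumerate}
\item[(a)] Swap rows $i$ and $j$.
\item[(b)] Multiply row $i$ by $\lambda$.
\item[(c)] Add $\lambda$ times row $i$ to row $j$.
\end{enumerate}
We identify an operation with its elementary matrix $E$, so that it takes $A$ to $EA$. We write $R(E)$ for the set of rows that $E$ {\bf involves}, which is $\{i,j\}$ in cases (a) and (c), and $\{i\}$ in case (b). Since $E$ neither reads nor changes any other row, we have $EF = FE$ whenever $R(E)$ and $R(F)$ are disjoint. The number of operations involving any given row is at most
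\[ (n-1) + (q-1) + 2(n-1)(q-1) \leqslant 2qn.\]

For $A \in \GL{n}{q}$, let $\ell(A)$ be the least number of row operations which reduce $A$ to the identity. We call an operation $E$ {\bf useful} for $A$ if $\ell(EA) < \ell(A)$. Every matrix other than the identity has a useful operation, namely the first step of a shortest reduction.

Our observation is that performing a useful operation creates no new useful operations away from the rows it involves:
\begin{itemize}
\item[$(\ast)$] \emph{If $E$ is useful for $A$ and $F$ is useful for $EA$, then either $R(F)$ meets $R(E)$, or $F$ is useful for $A$.}
\end{itemize}
Indeed, if $R(E)$ and $R(F)$ are disjoint, then
\[ \ell(FA) \leqslant 1 + \ell(EFA) = 1 + \ell(FEA) \leqslant \ell(EA) < \ell(A).\]

\section{Proofs of Theorems~\ref{main} and~\ref{count}}

For an integer $k \geqslant 0$ and a set $S \subseteq [n]$, let $\mathcal{A}(k,S)$ consist of those $A \in \GL{n}{q}$ with $\ell(A) \leqslant k$ for which every useful operation involves a row in $S$. We claim that
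\begin{equation}\label{claim}
|\mathcal{A}(k,S)| \leqslant 2^{|S|}(8qn)^k.
\end{equation}
Theorem~\ref{count} is the case $S = [n]$.

We use induction on $2k + |S|$. If $k = 0$ or $S = \emptyset$, then $\mathcal{A}(k,S)$ contains only the identity and~\eqref{claim} holds. Otherwise fix a row $i \in S$. Each $A \in \mathcal{A}(k,S)$ falls into one of two cases.

\begin{itemize}
\item[(i)] No useful operation for $A$ involves row $i$. Then $A \in \mathcal{A}(k,S \setminus \{i\})$.
\item[(ii)] Some useful operation $E$ for $A$ involves row $i$. Then $\ell(EA) \leqslant k-1$, and by $(\ast)$ every useful operation for $EA$ involves a row in $R(E)$ or in $S$. Hence $EA \in \mathcal{A}(k-1,S \cup R(E))$.
\end{itemize}

In case (ii) there are at most $2qn$ possibilities for $E$, and $A$ is determined by $E$ and $EA$. Moreover $|S \cup R(E)| \leqslant |S|+1$, since $i$ lies in both sets. So the induction hypothesis applies in both cases, and gives
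\[ |\mathcal{A}(k,S)| \leqslant 2^{|S|-1}(8qn)^k + 2qn \cdot 2^{|S|+1}(8qn)^{k-1} = 2^{|S|}(8qn)^k.\]
This proves~\eqref{claim}, and with it Theorem~\ref{count}.

To pass to proportions we use\footnote{At this point~\cite{Chr} uses the estimate $|\GL{n}{q}| \geqslant e^{-1/(q-1)}q^{n^2}$, which can fail: $|\GL{3}{2}| = 168 < 2^9/e$. As our proof shows, Theorem~\ref{main} is nevertheless true as stated.}
\[ |\GL{n}{q}| = \prod_{j=0}^{n-1}(q^n - q^j) \geqslant \left(\frac{q^n}{2}\right)^n.\]
By Theorem~\ref{count}, the proportion of matrices $A$ with $\ell(A) \leqslant k$ is therefore at most $4^n(8qn)^k q^{-n^2}$, and this is at most $\alpha$ whenever
\begin{equation}\label{better}
k \leqslant \frac{n^2 - 2n\log_q{2} - \log_q{\tfrac{1}{\alpha}}}{\log_q{n} + \log_q(8q)}.
\end{equation}

If $K < 0$, then Theorem~\ref{main} is trivial. If $K \geqslant 0$, then $k = \lfloor K \rfloor$ satisfies~\eqref{better}: the denominator in~\eqref{better} is positive and smaller than that of $K$, while the numerator is larger than that of $K$, as $\log_q{2} \leqslant 1$. Theorem~\ref{main} follows. \qed

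\end{document}
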